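\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bx}{{\bm x}}
\newcommand{\wh}{\widehat}
\newcommand{\nm}[1]{\|#1\|_{\bu}}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for two fixed point iterations for the square root of a singular M-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A=I-N$, where $N\ge0$ has the simple eigenvalue $1$ with a positive eigenvector $\bu$. Bini, Iannazzo, Meini and Meng proved that the natural and the U-based iterations converge to $I-A^{1/2}$ from any $X_0\ge0$ with $X_0\bu\le\bu$, and that the convergence is linear, with explicit bounds on the rate, if $X_0\bu=\bu$. We give a shorter, self-contained proof of both theorems. For each iteration, one identity is estimated in two norms. The first estimate gives convergence, with no theory of M-matrix square roots and no compactness argument. The second gives the rate entry by entry, with no Kronecker products.
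\end{abstract}

\noindent\textbf{Keywords:} M-matrix, Matrix square root, Binomial iteration, U-based iteration, Rate of convergence

\section{Introduction}\label{sec:intro}
This note concerns the convergence of two iterations for the principal square root of a singular M-matrix. Recall that an M-matrix has the form $\alpha I-B$, where $B\ge0$ entry-wise and $\alpha$ is at least the spectral radius $\rho(B)$. We consider $A=I-N$, where $N\ge0$ and $N\bu=\bu$ for a vector $\bu>0$. Up to a scalar factor, every graph Laplacian is of this kind.

The matrix $I-X$ is a square root of $A$ exactly when
\begin{equation}\label{eq:qme}
   X^2-2X+N=0.
\end{equation}
This equation suggests the {\em natural iteration} $X_{k+1}=\frac12(X_k^2+N)$ and the {\em U-based iteration} $X_{k+1}=(2I-X_k)^{-1}N$, whose names come from the theory of Markov chains \cite[Chapter 6]{blm:book}. For $X_0=0$ the former is the binomial iteration \cite{as82}, \cite[Section 6.8.1]{higham}, which in our setting converges only sublinearly. Under the assumption that $1$ is a simple eigenvalue of $N$, Bini, Iannazzo, Meini and Meng \cite[Theorems 2 and 3]{bimm} showed that both iterations converge linearly if $X_0\ge0$ and $X_0\bu=\bu$. They bounded the rates in terms of the eigenvalues of the limit $G$.

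Their proof, which is the only one we know, has three stages. First, the existence and the spectral properties of $G$ are derived from a theorem of Alefeld and Schneider \cite{as82} and from results on primary square roots, among them \cite[Theorem 7]{uno}. Next, $X_k\to G$ is proved by compactness, by identifying the limit of each convergent subsequence. Finally, the error is vectorized, the resulting Kronecker matrices are transformed and reduced to size $n^2-n$ by means of the Jordan form of $G$, and their products are bounded in an adapted norm. The same compactness argument and vectorization are used for M/G/1-type Markov chains in \cite[Section 5]{blm}.

Here the first two stages are replaced by a single induction. A direct norm estimate of $X_k-G$, like those of \cite[Section 3.1]{ckm} for quasi-Toeplitz M-matrices, gives no contraction in the singular case, because $G$ has norm $1$. We estimate instead the distance from $X_k$ to the $k$th binomial iterate, which has norm $t_k<1$. Each step then contracts by $\frac12(1+t_k)$, and the product of these factors telescopes to $1-t_k$, which tends to $0$. This constructs $G$ and proves convergence from every admissible $X_0$ at once. The third stage is replaced by one inequality between norms of $n\times n$ matrices: in a basis where $G$ is almost diagonal, one step multiplies the $(i,j)$ entry of the error by the mean of the $i$th and $j$th eigenvalues of $G$, up to a small remainder.

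The tools are classical. Scalar majorants go back to Kantorovich \cite[Section 12.4]{or}, and a rescaled Jordan form underlies the usual proof of Ostrowski's theorem on points of attraction \cite[Sections 2.2 and 10.1]{or}. For the binomial iteration without sign conditions, in Banach algebras, see \cite{bw}. From \cite{bimm} we retain the use of the binomial iterates as a reference sequence, the minimality argument, the error identities, and the observation that the first column of the error vanishes in a Jordan basis. No result of these works is assumed in the proofs of the theorems.

Section~\ref{sec:prel} fixes the notation. In Section~\ref{sec:qme} we construct $G$ and prove global convergence. Sections~\ref{sec:nat} and~\ref{sec:ub} give the rates of the natural and of the U-based iteration. Section~\ref{sec:ass} comments on the assumptions, and Section~\ref{sec:concl} draws the conclusions.

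\section{Preliminaries}\label{sec:prel}
From now on $N$ is an $n\times n$ matrix, $n\ge2$, with $N\ge0$ and $N\bu=\bu$ for a given $\bu>0$. Let $\|\cdot\|_\infty$ be the maximum absolute row sum, and set
\[
   \nm{X}=\|D^{-1}XD\|_\infty,\qquad D=\diag(\bu).
\]
This is an operator norm, so it is submultiplicative and $\rho(X)\le\nm{X}$. For $X\ge0$, the conditions $X\bu\le\bu$ and $\nm{X}\le1$ are equivalent. Also, $\nm{N}=1$. Since all norms on $\mathbb C^{n\times n}$ are equivalent, $\limsup_k\|E_k\|^{1/k}$ does not depend on the norm, for any matrix sequence $\{E_k\}_k$.

We use the Jordan form with a rescaled superdiagonal. Conjugating a Jordan matrix by $\diag(1,\delta,\ldots,\delta^{n-1})$ turns its superdiagonal ones into $\delta$. Hence, given a matrix $M$ and $\epsilon>0$, there is a rescaled Jordan basis $S$ such that
\begin{equation}\label{eq:jordan}
   \|S^{-1}MS-\diag(\mu_1,\ldots,\mu_n)\|_\infty<\epsilon.
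\end{equation}
Here $\mu_1,\ldots,\mu_n$ are the eigenvalues of $M$; we always list equal eigenvalues consecutively. If $\mu_1$ is simple, the first column of $S$ and the first row of $S^{-1}$ span its right and left eigenspaces.

\section{The quadratic matrix equation}\label{sec:qme}
The solutions of \eqref{eq:qme} are the fixed points of $F(X)=\frac12(X^2+N)$. Our analysis rests on the identity
\begin{equation}\label{eq:diff}
   F(X)-F(Y)=\tfrac12\bigl(X(X-Y)+(X-Y)Y\bigr).
\end{equation}
Estimating it in the norm $\nm{\cdot}$ gives the following result.

\begin{theorem}\label{th:min}
Let $N\ge0$ and $N\bu=\bu$, with $\bu>0$. Equation \eqref{eq:qme} has a minimal nonnegative solution $G$, with $\nm{G}\le1$, and the sequence $X_{k+1}=F(X_k)$ converges to $G$ whenever $\nm{X_0}\le1$. If $1$ is a simple eigenvalue of $N$, the eigenvalues of $G$ can be numbered so that
\begin{equation}\label{eq:eig}
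   1=\lambda_1>|\lambda_2|\ge\cdots\ge|\lambda_n|.
\end{equation}
\end{theorem}

\begin{proof}
Let $G_0=0$, $G_{k+1}=F(G_k)$, and $t_0=0$, $t_{k+1}=\frac12(t_k^2+1)$. Since $0\le t_k\le1$ and $t_{k+1}-t_k=\frac12(1-t_k)^2$, the numbers $t_k$ increase to $1$. From $\nm{F(X)}\le\frac12(\nm{X}^2+1)$ we get $\nm{X_k}\le1$ and $\nm{G_k}\le t_k$. We claim that
\begin{equation}\label{eq:key}
   \nm{X_k-G_k}\le1-t_k.
\end{equation}
This holds for $k=0$, and if it holds for $k$, then \eqref{eq:diff} gives
\[
   \nm{X_{k+1}-G_{k+1}}\le\tfrac12(1+t_k)(1-t_k)=1-t_{k+1}.
\]
For $X_0=G_m$, inequality \eqref{eq:key} reads $\nm{G_{k+m}-G_k}\le1-t_k$. So $\{G_k\}_k$ is a Cauchy sequence, and its limit satisfies $G=F(G)$, $G\ge0$ and $\nm{G}\le1$. By \eqref{eq:key} again, $X_k\to G$ whenever $\nm{X_0}\le1$. If $Y=F(Y)\ge0$, then $0\le G_k\le Y$ implies $G_{k+1}\le F(Y)=Y$. Hence $G\le Y$, and $G$ is minimal.

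Since $N=G(2I-G)$, the eigenvalues of $N$, with multiplicity, are
\[
   \gamma_i=\lambda_i(2-\lambda_i)=1-(1-\lambda_i)^2.
\]
Thus $1$ has the same algebraic multiplicity for $G$ as for $N$. All the $\lambda_i$ and $\gamma_i$ lie in the closed unit disk. If $\lambda_i\ne1$, it follows that $|2-\lambda_i|>1$, and so $|\lambda_i|=|\gamma_i|/|2-\lambda_i|<1$. This proves \eqref{eq:eig}.
\end{proof}

\begin{remark}
Being a limit of polynomials in $A$, the matrix $I-G$ is a polynomial in $A$. Its square is $A$, and its nonzero eigenvalues have positive real part. These properties define the principal square root \cite[Lemma 6]{uno}, so $I-G=A^{1/2}$. This identification is not needed below.
\end{remark}

\section{The natural iteration}\label{sec:nat}
Consider the iteration
\begin{equation}\label{eq:nat}
   X_{k+1}=\tfrac12(X_k^2+N),\qquad X_0\ge0,\quad X_0\bu\le\bu.
\end{equation}
Estimating \eqref{eq:diff} in a second norm completes the proof of the main theorem of \cite{bimm}.

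\begin{theorem}[{\cite[Theorem 2]{bimm}}]\label{th:nat}
Let $N\ge0$ and $N\bu=\bu$, with $\bu>0$, and let $1$ be a simple eigenvalue of $N$. The iteration \eqref{eq:nat} converges to the minimal nonnegative solution $G$ of \eqref{eq:qme}, whose eigenvalues satisfy \eqref{eq:eig}. If $X_0\bu=\bu$, then
\begin{equation}\label{eq:rate}
   \limsup_{k\to\infty}\|X_k-G\|^{1/k}\le\sigma
\end{equation}
holds with
\[
   \sigma=\tfrac12\max_{1\le i\le n}\,\max_{2\le j\le n}|\lambda_i+\lambda_j|<1.
\]
If also $\bv^\top X_0=\bv^\top N=\bv^\top$ for some $\bv\ne0$, then \eqref{eq:rate} holds with $\sigma=|\lambda_2|$.
\end{theorem}

\begin{proof}
Since $\nm{X_0}\le1$, Theorem~\ref{th:min} gives $X_k\to G$ and \eqref{eq:eig}. In particular, $\sigma\le\frac12(1+|\lambda_2|)<1$.

Let $X_0\bu=\bu$ and set $E_k=X_k-G$. The relation $X\bu=\bu$ is preserved by $F$ and by limits, so $G\bu=\bu$ and $E_k\bu=0$. Fix $\epsilon\in(0,1)$ and take $S$ as in \eqref{eq:jordan} for $M=G$. Write $\wh Z=S^{-1}ZS$ and $\Lambda=\diag(\lambda_1,\ldots,\lambda_n)$. The first column of $S$ is a multiple of $\bu$, so the first column of $\wh E_k$ is zero. Since $X_k\to G$, for all large $k$ we have
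\begin{equation}\label{eq:close}
   \|\wh G-\Lambda\|_\infty<\epsilon,\qquad \|\wh X_k-\Lambda\|_\infty<\epsilon.
\end{equation}
Identity \eqref{eq:diff} gives $2E_{k+1}=X_kE_k+E_kG$, that is,
\[
   2\wh E_{k+1}=(\Lambda\wh E_k+\wh E_k\Lambda)+(\wh X_k-\Lambda)\wh E_k+\wh E_k(\wh G-\Lambda).
\]
The first term is obtained by multiplying the $(i,j)$ entry of $\wh E_k$ by $\lambda_i+\lambda_j$. Nonzero entries have $j\ge2$, and for them $|\lambda_i+\lambda_j|\le2\sigma$. Therefore
\[
   \|\wh E_{k+1}\|_\infty\le(\sigma+\epsilon)\|\wh E_k\|_\infty\qquad\hbox{for all large }k.
\]
As $Z\mapsto\|\wh Z\|_\infty$ is a norm, the left-hand side of \eqref{eq:rate} is at most $\sigma+\epsilon$. Letting $\epsilon\to0$ proves \eqref{eq:rate}.

Under the last assumption, the relation $\bv^\top X=\bv^\top$ is preserved as well, so $\bv^\top G=\bv^\top$ and $\bv^\top E_k=0$. The first row of $S^{-1}$ is a multiple of $\bv^\top$, so the first row of $\wh E_k$ is zero too. Nonzero entries now have $i,j\ge2$, hence $|\lambda_i+\lambda_j|\le2|\lambda_2|$, and the estimate holds with $\sigma=|\lambda_2|$.
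\end{proof}

\begin{remark}
Inequality \eqref{eq:key} also gives an explicit error bound. The numbers $s_k=1-t_k$ satisfy $1/s_{k+1}=1/s_k+1/(2-s_k)$, whence $1/(k+1)\le s_k\le2/(k+2)$. Applying \eqref{eq:key} to $\{X_k\}_k$ and to the constant sequence $G$, we obtain
\[
   \nm{X_k-G}\le\frac4{k+2}
\]
for every $X_0$ allowed in \eqref{eq:nat}. The order $1/k$ is attained for $X_0=0$: indeed $G_k\bu=t_k\bu$, so that $(G-G_k)\bu=s_k\bu$.
\end{remark}

\section{The U-based iteration}\label{sec:ub}
The same two estimates apply to the iteration
\begin{equation}\label{eq:ub}
   X_{k+1}=U(X_k):=(2I-X_k)^{-1}N,\qquad X_0\ge0,\quad X_0\bu\le\bu,
\end{equation}
once \eqref{eq:diff} is replaced by the resolvent identity
\begin{equation}\label{eq:diffu}
   U(X)-U(Y)=(2I-X)^{-1}(X-Y)\,U(Y).
\end{equation}

\begin{theorem}[{\cite[Theorem 3]{bimm}}]\label{th:ub}
Let $N$, $\bu$ and $G$ be as in Theorem~\ref{th:nat}. The iteration \eqref{eq:ub} is well defined and converges to $G$. For every $k$, we have $X_k\ge0$ and $X_k\bu\le\bu$, and $2I-X_k$ is a nonsingular M-matrix. If $X_0\bu=\bu$, then $X_k\bu=\bu$ for every $k$, and \eqref{eq:rate} holds with $\sigma=|\lambda_2|$. If also $\bv^\top X_0=\bv^\top N=\bv^\top$ for some $\bv\ne0$, then \eqref{eq:rate} holds with
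\[
   \sigma=\max_{2\le i\le n}\frac{|\lambda_2|}{|2-\lambda_i|}.
\]
\end{theorem}

\begin{proof}
For $\nm{X}\le1$ we have
\[
   (2I-X)^{-1}=\sum_{j\ge0}2^{-j-1}X^j,\qquad \nm{(2I-X)^{-1}}\le\frac1{2-\nm{X}}\le1.
\]
So $U$ maps the unit ball into itself, and on this ball it preserves each of the relations $X\ge0$ and $X\bu=\bu$, as well as $\bv^\top X=\bv^\top$ when $\bv^\top N=\bv^\top$. In particular, $X_k\ge0$, $X_k\bu\le\bu$ and $\rho(X_k)\le1$, so $2I-X_k$ is a nonsingular M-matrix.

Let $H_0=0$ and $H_{k+1}=U(H_k)$. By induction, the bound above gives $\nm{H_k}\le k/(k+1)$, and then \eqref{eq:diffu} gives
\[
   \nm{X_k-H_k}\le\nm{H_1}\cdots\nm{H_k}\le\frac1{k+1}.
\]
Since $U(G)=G$, this applies to the constant sequence $G$ too. Hence $\nm{X_k-G}\le2/(k+1)$, and $X_k\to G$.

Let $X_0\bu=\bu$, and define $E_k$, $\epsilon$, $S$ and $\Lambda$ as in the proof of Theorem~\ref{th:nat}. Since $X_k\to G$, the bounds \eqref{eq:close} hold for large $k$. Since $E_k\bu=0$, the first column of $\wh E_k$ is zero. Under the last assumption $\bv^\top E_k=0$, and the first row is zero too. Identity \eqref{eq:diffu} gives $(2I-X_k)E_{k+1}=E_kG$, that is,
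\[
   \wh E_{k+1}=(2I-\Lambda)^{-1}\bigl(\wh E_k\Lambda+\wh E_k(\wh G-\Lambda)+(\wh X_k-\Lambda)\wh E_{k+1}\bigr).
\]
Here $|2-\lambda_i|\ge1$ for every $i$. The matrix $(2I-\Lambda)^{-1}\wh E_k\Lambda$ is obtained by multiplying the $(i,j)$ entry of $\wh E_k$ by $\lambda_j/(2-\lambda_i)$. Nonzero entries have $j\ge2$ in the first case and $i,j\ge2$ in the second, so for them this factor has modulus at most the stated $\sigma$. Therefore
\[
   (1-\epsilon)\|\wh E_{k+1}\|_\infty\le(\sigma+\epsilon)\|\wh E_k\|_\infty\qquad\hbox{for all large }k,
\]
and \eqref{eq:rate} follows by letting $\epsilon\to0$.
\end{proof}

\section{On the assumptions}\label{sec:ass}
Two conditions that appear in \cite{bimm}, namely $\bv>0$ and the normalization $\diag(N)>0$, have not been used.

The proofs also cover the case of a multiple eigenvalue, mentioned in \cite[Remark 2]{bimm}. Suppose that the eigenvalue $1$ of $N$ has multiplicity $m<n$, that $X_0\ge0$, and that $X_0\bx=\bx$ whenever $N\bx=\bx$. By the proof of Theorem~\ref{th:min}, we have $\lambda_1=\cdots=\lambda_m=1>|\lambda_{m+1}|\ge\cdots\ge|\lambda_n|$. The powers of $G$ are bounded, so its Jordan blocks for the eigenvalue $1$ have size one. The first $m$ columns of $S$ are then fixed by $G$, hence by $N=2G-G^2$, hence by every $X_k$. So the first $m$ columns of $\wh E_k$ vanish. Likewise, the first $m$ rows vanish if $\bx^\top X_0=\bx^\top$ whenever $\bx^\top N=\bx^\top$. The bounds of Theorems~\ref{th:nat} and~\ref{th:ub} follow, with the index $2$ replaced by $m+1$.

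\section{Conclusions}\label{sec:concl}
The two convergence theorems of \cite{bimm}, with all four bounds on the rate, follow from the identities \eqref{eq:diff} and \eqref{eq:diffu}. Convergence comes from a telescoping product in the norm weighted by $\bu$, which also bounds the error by $O(1/k)$, uniformly over $X_0\ge0$ with $X_0\bu\le\bu$. The rates come from reading the same identities entry by entry in a basis where $G$ is almost diagonal.

\end{document}
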